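\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}_k^*}
\newcommand{\snorm}[1]{\|#1\|_{\ell_\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Exact Robustness Radii for Classification Using Stable Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Amini, Tak\'a\v{c} and Motee gave a sufficient condition for a stable recurrent neural network (RNN) to keep its label when every sample of its input is perturbed. For stable RNNs with smooth units, such as tanh and LSTM cells, we give a condition that is also necessary, up to any prescribed tolerance $\delta$ in the classification margin. In the Euclidean norm, the certified radius comes from $2^{O(1/\delta^2)}$ convex programs per class. This number depends on the stability and smoothness constants, the operator norms of the weights and the largest radius of interest. It does not depend on the width, the input dimension or the sequence length, so we obtain a polynomial-time approximation scheme. In the $\ell_\alpha$ norm, $2\le\alpha<\infty$, the exponent is $O(1/\delta^\alpha)$, which is optimal under the Gap Exponential Time Hypothesis. No such scheme exists for ReLU units or for the maximum norm unless $\mathrm{P}=\mathrm{NP}$.
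\end{abstract}

\section{Introduction}

A robot that identifies its surroundings from a stream of local observations must cope with errors in every frame. A robustness certificate gives a level of error below which the label cannot change. When the certified level is small, however, the user cannot tell whether the classifier is fragile or the analysis is loose. This raises three questions. (i) Can a certificate guarantee its own tightness? (ii) Does such a guarantee become exponentially expensive as the network widens and the sequence lengthens? (iii) Which properties of the model decide the answer?

Our starting point is the work of Liu, Amini, Tak\'a\v{c} and Motee \cite{source} on RNNs that are stable in the sense of \cite{miller}. Their main theorem certifies a radius $\varepsilon_k/\eta$. Here $\varepsilon_k$ is the distance from the nominal beliefs to the Voronoi regions of the other classes, and $\eta$ is a Lipschitz constant of the classifier. As they point out, the condition is sufficient only and is usually conservative.

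Several other methods give sharper certificates. Lipschitz bounds can be applied directly to logit margins \cite{tsuzuku} and tightened by semidefinite programming \cite{revay,hamelbeck}. Linear or interval bounds can be propagated through the recurrence \cite{popqorn,thapliyal,xie}. Intervals lose nothing across time for nonnegative diagonal transitions, but can be very loose for a contracting LSTM \cite{xie}. Curvature certificates \cite{singla,entesari} exploit smoothness, and the one in \cite{singla} is exact on instances where a duality gap vanishes. Arbitrary accuracy on general instances is sought by subdividing the inputs \cite{reachlip} or the ranges of the neurons \cite{genbab,ising}. The closest method for RNNs is that of Lin and Hong \cite{lin}. Since splitting all neurons creates exponentially many subproblems, they split a subset chosen by an attribution heuristic. On the negative side, verification is hard for shallow ReLU networks \cite{froese}, and for iterated smooth networks even with a tolerance \cite{bournez}. We know of no earlier certificate for general stable tanh or LSTM networks that reaches every prescribed tolerance in time polynomial in the size of the network.

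We borrow several ideas besides neuron splitting. Exactness up to a tolerance follows $\delta$-completeness \cite{gao}. Keeping a norm constraint that couples the neurons is also central to \cite{sdpcrown}. The fact that a smooth network is almost linear where the backpropagated vector has small entries comes from \cite{belkin}, and a related contrast between smooth and ReLU units is known for sample complexity \cite{vardi}. Our lattice count is the classical one for covering a ball by cubes \cite{schutt}.

{\it Our Contributions: }
We bound the influence of each unit, at each time, simultaneously over all admissible perturbations. The bound shows that the number of units that ever need splitting is independent of the size of the network. From it we construct a radius that is always valid and is exact up to a margin tolerance $\delta$. Within the range searched, it is never smaller than the radius of \cite{source}, once a softmax constant used there is corrected. We compute the radius in time $2^{O(\delta^{-\alpha})}$ times a polynomial and prove a matching conditional lower bound. We add two hypotheses to those of \cite{source}: the cell consists of smooth units, and the norm is $\ell_\alpha$ with $2\le\alpha<\infty$. We show that the scheme cannot be extended to ReLU units or to $\alpha=\infty$ unless $\mathrm P=\mathrm{NP}$. The results are theoretical, and we report no experiments.

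The classifier is described in \S\ref{sec:problem} and the perturbations in \S\ref{sec:perturbation}. We prove the error estimate in \S\ref{sec:stable}. The main theorem and its optimality are in \S\ref{sec:main}, and \S\ref{sec:case} applies the theorem to tanh and LSTM networks.

\section{Mathematical Notations}

Unless stated otherwise, $\alpha\in[2,\infty)$ is fixed and $\alpha^*=\alpha/(\alpha-1)$. We write $\|\cdot\|$ for the $\ell_\alpha$ norm and the matrix norm it induces, and $\|\cdot\|_*$ for the $\ell_{\alpha^*}$ norm. Thus $\|A^\top y\|_*\le\|A\|\,\|y\|_*$, and every row of $A$ has dual norm at most $\|A\|$. For a sequence $x=(x(1),\dots,x(T))$, we put $\snorm{x}=\max_t\|x(t)\|$. The Jacobian of $\phi$ is $D\phi$, row $j$ of $A$ is $(A)_j$, and logarithms are natural. If a vector is divided into blocks, one for each unit of the network, a subscript selects a block.

\section{Problem Statement}\label{sec:problem}

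We use the classifier of \cite{source}. Samples $x(t)\in\R^a$ drive a state in $\R^b$ according to
\begin{equation}\label{eq:rnn}
h(t;x)=F\big(h(t-1;x),x(t)\big),\qquad h(0;x)=0 .
\end{equation}
The logits and beliefs for the $m$ classes are
\[
q(T;x)=W_c\,h(T;x)+b_c,\qquad p(T;x)=\texttt{Softmax}\big(q(T;x)\big).
\]
The label is $k$ when $p(T;x)$ lies in the Voronoi region $V_k$, the set of probability vectors with $p_k>p_j$ for all $j\ne k$. The set $\X$ consists of the nominal sequences of class $k$, that is, the training sequences of that class that are labeled correctly.

The recurrent map consists of $n$ units:
\begin{equation}\label{eq:cell}
F(h,u)=\phi(Wh+Uu+b_0),\qquad \phi(z)_i=\phi_i(z_i),
\end{equation}
where $\phi_i:\R^d\to\R^{b/n}$ and $U\neq0$. A tanh network has $d=1$ and an LSTM has $d=5$. No sparsity, rank or sign condition is placed on the weights. Throughout, $\|W\|$ and $\|U\|$ may be replaced by known upper bounds.

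Our {\it objective} is to find the largest perturbation level at which a nominal sequence keeps its label, up to a tolerance chosen by the user.

\section{Model of Perturbations}\label{sec:perturbation}

Motion errors, clouds and lens distortion all reach the RNN as changes in its samples \cite{source}. We treat these changes as adversarial. Fix $x\in\X$ and a largest level of interest $\bar r>0$, and let
\[
\B=\{\tx:\ \snorm{\tx-x}\le\bar r\}.
\]
All $T$ samples may be perturbed at once. The level $\bar r$ is arbitrary and need not be small.

\section{Stable Recurrent Networks and Two-Sided Error Estimates}\label{sec:stable}

In this section we cover the perturbed trajectories by convex sets on which a given output is accurate to within $\delta$. We begin with the hypotheses.

\begin{definition}\label{def:stable}
The model \eqref{eq:rnn}--\eqref{eq:cell} is {\it stable} if there are $\lambda\in(0,1)$, $\kappa>0$ and a closed box $\Hb\ni0$ with nonempty interior such that $F(h,u)\in\Hb$ and
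\begin{equation}\label{eq:stable}
\|F(h,u)-F(h',u')\|\le\lambda\|h-h'\|+\kappa\|u-u'\|
\end{equation}
for every $t$, all $h,h'\in\Hb$, and all $u,u'$ within distance $\bar r$ of $x(t)$. It is {\it smooth} if there is $\beta>0$ with $\|D\phi_i(z)-D\phi_i(z')\|\le\beta\|z-z'\|$ for all $i$ and all $z,z'\in\R^d$.
\end{definition}

The contraction and Lipschitz hypotheses of \cite{source} give stability with $\Hb=\R^b$. Put
\begin{equation}\label{eq:constants}
L=\frac{\kappa}{1-\lambda},\qquad R=\big(L\|W\|+\|U\|\big)\bar r,\qquad \Gamma=\lambda+d\beta R\|W\| .
\end{equation}
Iterating \eqref{eq:stable}, as in \cite{source}, gives
\begin{equation}\label{eq:lip}
\|h(t;\tx)-h(t;\tx')\|\le L\snorm{\tx-\tx'}\qquad(\tx,\tx'\in\B).
\end{equation}
Differentiating \eqref{eq:stable} in the interior of $\Hb$ and using continuity gives
\begin{equation}\label{eq:jac}
\|D\phi(Wh+U\tx(t)+b_0)\,W\|\le\lambda\qquad(h\in\Hb,\ \tx\in\B).
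\end{equation}

We next let the states vary freely inside the tube given by \eqref{eq:lip}. Write $\bar z(t)=Wh(t-1;x)+Ux(t)+b_0$ for the nominal pre-activations.

\begin{definition}
A {\it candidate} is a triple $(\rho,\tx,y)$ with $y(0)=0$ and
\[
\snorm{\tx-x}\le\rho\le\bar r,\qquad y(t)\in\Hb,\qquad \|y(t)-h(t;x)\|\le L\rho\quad(1\le t\le T).
\]
Its {\it deviation} and {\it defect} are
\[
v(t)=Wy(t-1)+U\tx(t)+b_0-\bar z(t),\qquad e(t)=y(t)-\phi\big(\bar z(t)+v(t)\big).
\]
It is {\it exact} if $y(t)=h(t;\tx)$ for all $t$.
\end{definition}

The candidates form a compact convex set, on which $v(t)$ is affine and $\|v(t)\|\le R$. By \eqref{eq:lip}, every pair with $\snorm{\tx-x}\le\rho\le\bar r$ extends to an exact candidate.

Fix a readout direction $w\in\R^b$ with $\|w\|_*=1$. We need to know how much a defect in one unit can change this readout. Let
\[
\bar A(t)=D\phi(\bar z(t))W,\qquad \Psi(s,t)=\bar A(s)\cdots\bar A(t+1),\qquad\Psi(t,t)=I .
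\]
For $s>t$, let $J_{li}(s,t)=\sum_\xi\|\xi_i\|_*$, where $\xi\in\R^b$ runs over the $d$ rows of $W\Psi(s-1,t)$ that feed unit $l$. Define $\mu(t)\in\R^n$ for $t=T,T-1,\dots,1$ by
\begin{equation}\label{eq:mu}
\mu(t)_i=\big\|\big(\Psi(T,t)^\top w\big)_i\big\|_*
+\beta R\sum_{s=t+1}^{T}\Big(\sum_{l=1}^n \big(J_{li}(s,t)\,\mu(s)_l\big)^{\alpha^*}\Big)^{1/\alpha^*}.
\end{equation}
These vectors are computed from the nominal trajectory, yet they control every candidate.

\begin{lemma}\label{lem:influence}
For a stable and smooth model, $\|\mu(t)\|_*\le\Gamma^{T-t}$. Moreover, for every candidate there are $\pi(1),\dots,\pi(T)\in\R^b$ such that
\begin{equation}\label{eq:adjoint}
w^\top\big(y(T)-h(T;\tx)\big)=\sum_{t=1}^T\pi(t)^\top e(t),
\end{equation}
with $\|\pi(t)\|_*\le\lambda^{T-t}$ and $\|\pi(t)_i\|_*\le\mu(t)_i$ for all $t$ and $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac}, each row of $W\Psi(s-1,t)$ has dual norm at most $\|W\|\lambda^{s-1-t}$. Minkowski's inequality therefore gives, for every $l$,
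\[
\Big(\sum_i J_{li}(s,t)^{\alpha^*}\Big)^{1/\alpha^*}\le d\|W\|\lambda^{s-1-t}.
\]
Take the dual norm over $i$ in \eqref{eq:mu}, and exchange the sums over $i$ and $l$ in each term. This yields
\[
\|\mu(t)\|_*\le\lambda^{T-t}+(\Gamma-\lambda)\sum_{s=t+1}^T\lambda^{s-1-t}\|\mu(s)\|_* .
\]
Since $(\Gamma-\lambda)\sum_{s=t+1}^T\lambda^{s-1-t}\Gamma^{T-s}=\Gamma^{T-t}-\lambda^{T-t}$, backward induction proves the first claim.

Now fix a candidate. Let $v'(t)$ be the deviation of the exact candidate with the same $\rho$ and $\tx$, and set
\[
D(t)=\int_0^1D\phi\big(\bar z(t)+\zeta v(t)+(1-\zeta)v'(t)\big)\,d\zeta,\qquad A(t)=D(t)W .
\]
Because $v(t)-v'(t)=W(y(t-1)-h(t-1;\tx))$, we have
\[
y(t)-h(t;\tx)=A(t)\big(y(t-1)-h(t-1;\tx)\big)+e(t).
\]
Hence \eqref{eq:adjoint} holds with $\pi(T)=w$ and $\pi(t-1)=A(t)^\top\pi(t)$. The segment from $y(t-1)$ to $h(t-1;\tx)$ lies in $\Hb$, so \eqref{eq:jac} gives $\|A(t)\|\le\lambda$. Thus $\|\pi(t)\|_*\le\lambda^{T-t}$.

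The matrix $E(t)=D(t)-D\phi(\bar z(t))$ is block diagonal. Its blocks satisfy $\|E(t)_l\|\le\frac\beta2(\|v(t)_l\|+\|v'(t)_l\|)$, so
\begin{equation}\label{eq:E}
\Big(\sum_l\|E(t)_l\|^\alpha\Big)^{1/\alpha}\le\beta R .
\end{equation}
Unrolling $\pi(t-1)=\bar A(t)^\top\pi(t)+W^\top E(t)^\top\pi(t)$ gives
\[
\pi(t)=\Psi(T,t)^\top w+\sum_{s=t+1}^T\big(W\Psi(s-1,t)\big)^\top E(s)^\top\pi(s).
\]
Suppose that $\|\pi(s)_l\|_*\le\mu(s)_l$ for all $s>t$ and all $l$. Then each entry of $E(s)_l^\top\pi(s)_l$ has modulus at most $\|E(s)_l\|\mu(s)_l$. So block $i$ of the term with index $s$ has dual norm at most
\[
\sum_l\|E(s)_l\|\,J_{li}(s,t)\,\mu(s)_l .
\]
By H\"older's inequality and \eqref{eq:E}, this is at most the corresponding term of \eqref{eq:mu}. Backward induction completes the proof.
\end{proof}

We now choose the units to split. Given $\delta>0$, put
\begin{equation}\label{eq:scales}
\Lambda=\frac{2\beta R^2}{(1-\sqrt\lambda)\,\delta},\qquad
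\theta_t=\frac{\lambda^{-(T-t)/2}}{\Lambda},\qquad
\tau_t=\lambda^{T-t}\theta_t^{\alpha-1},\qquad
K_t=\Big(\frac d{\theta_t}\Big)^{\alpha}.
\end{equation}
Let $S_t$ be any set of units that contains every $i$ with $\mu(t)_i>\tau_t$ and no $i$ with $\mu(t)_i\le\tau_t/2$. The slack allows $\mu$ to be computed approximately. On block vectors, define the seminorms
\[
|f|_t^{\rm in}=\Big(\sum_{i\in S_t}\|f_i\|^\alpha\Big)^{1/\alpha},\qquad
|f|_t^{\rm out}=\Big(\sum_{i\notin S_t}\|f_i\|^{\alpha/2}\Big)^{2/\alpha}.
\]

\begin{definition}
A {\it pattern} is a sequence $\nu=(\nu(1),\dots,\nu(T))$ in $\mathbb Z^{dn}$ such that $\nu(t)_i=0$ for $i\notin S_t$ and $\|\nu(t)\|_1\le K_t$. For a pattern and a candidate, put
\begin{gather*}
z^\nu(t)=\bar z(t)+\frac{\theta_tR}{d}\,\nu(t),\qquad v^\nu(t)=v(t)-\frac{\theta_tR}{d}\,\nu(t),\\
e^\nu(t)=y(t)-\phi(z^\nu(t))-D\phi(z^\nu(t))\,v^\nu(t).
\end{gather*}
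The {\it piece} $\mathcal C_\nu(w)$ is the set of candidates that satisfy, for all $t$,
\begin{align}
\|v^\nu(t)\|&\le R, & \|v^\nu(t)_i\|&\le\theta_tR\quad(i\in S_t),\label{eq:c1}\\
|e^\nu(t)|_t^{\rm in}&\le\tfrac12\beta R^2\theta_t, & |e^\nu(t)|_t^{\rm out}&\le\tfrac12\beta R^2 .\label{eq:c2}
\end{align}
\end{definition}

For fixed $\nu$, both $v^\nu$ and $e^\nu$ are affine in the candidate, so each piece is compact and convex. For $\alpha=2$ it is described by second-order cone constraints.

\begin{theorem}\label{thm:cover}
For a stable and smooth model, every $w$ with $\|w\|_*=1$ and every $\delta>0$, the following hold.
\begin{enumerate}
\item[(i)] Every exact candidate belongs to a piece.
\item[(ii)] Every point of every piece satisfies $|w^\top(y(T)-h(T;\tx))|\le\delta$.
\item[(iii)] There are at most $M$ patterns, where
\begin{equation}\label{eq:M}
\log M=\Big(\frac{2d\beta R^2}{(1-\sqrt\lambda)\,\delta}\Big)^{\alpha}\;
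\frac{4+2\lambda\log(\Gamma/\lambda)}{(1-\lambda)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $z^\nu(t)+v^\nu(t)=\bar z(t)+v(t)$, the difference $e^\nu(t)-e(t)$ is the first-order Taylor remainder of $\phi$ at $z^\nu(t)$. Its block $i$ has norm at most $\frac\beta2\|v^\nu(t)_i\|^2$. Thus \eqref{eq:c1} implies
\begin{equation}\label{eq:taylor}
|e^\nu(t)-e(t)|_t^{\rm in}\le\tfrac12\beta R^2\theta_t,\qquad
|e^\nu(t)-e(t)|_t^{\rm out}\le\tfrac12\beta R^2 .
\end{equation}

(i) On the blocks in $S_t$, obtain $\nu(t)$ by rounding each entry of $d\,v(t)/(\theta_tR)$ toward zero, and set the other blocks to zero. Then $\|\nu(t)\|\le d/\theta_t$. The entries are integers, so $\|\nu(t)\|_1\le\|\nu(t)\|^\alpha\le K_t$, and $\nu$ is a pattern. No entry of $v^\nu(t)$ is larger in modulus than the same entry of $v(t)$. In the blocks of $S_t$, each entry has modulus at most $\theta_tR/d$. This proves \eqref{eq:c1}. An exact candidate has $e(t)=0$, so \eqref{eq:taylor} gives \eqref{eq:c2}.

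(ii) By \eqref{eq:c2} and \eqref{eq:taylor}, a point of a piece satisfies
\[
|e(t)|_t^{\rm in}\le\beta R^2\theta_t,\qquad |e(t)|_t^{\rm out}\le\beta R^2 .
\]
Take $\pi$ from Lemma \ref{lem:influence}, fix $t$, and put $P_i=\|\pi(t)_i\|_*/\lambda^{T-t}$. Then $\sum_iP_i^{\alpha^*}\le1$, and $P_i\le\theta_t^{\alpha-1}$ for $i\notin S_t$. If $\alpha>2$, it follows that
\[
\sum_{i\notin S_t}P_i^{\frac{\alpha}{\alpha-2}}
\le\theta_t^{(\alpha-1)\left(\frac\alpha{\alpha-2}-\frac\alpha{\alpha-1}\right)}
=\theta_t^{\frac\alpha{\alpha-2}} .
\]
So $(P_i)_{i\notin S_t}$ has norm at most $\theta_t$ in the dual of $\ell_{\alpha/2}$. For $\alpha=2$ the same statement is the bound $P_i\le\theta_t$. H\"older's inequality, applied separately inside and outside $S_t$, gives
\[
|\pi(t)^\top e(t)|\le\lambda^{T-t}\big(|e(t)|_t^{\rm in}+\theta_t|e(t)|_t^{\rm out}\big)
\le2\beta R^2\lambda^{T-t}\theta_t=\delta(1-\sqrt\lambda)\lambda^{(T-t)/2}.
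\]
Summing over $t$ in \eqref{eq:adjoint} proves (ii).

(iii) Let $\ell=T-t$ and $Q_t=4(\Gamma/\lambda)^{2\ell}$. By Lemma \ref{lem:influence}, and since $\alpha^*\le2$ and $(\alpha-1)\alpha^*=\alpha$,
\[
|S_t|\le\big(2\Gamma^\ell/\tau_t\big)^{\alpha^*}\le Q_t\,\theta_t^{-\alpha}.
\]
So $\nu(t)$ has $N=d|S_t|\le Q_tK_t$ free entries. For any $\zeta\in(0,1)$, the number of points of $\mathbb Z^N$ with $\ell_1$ norm at most $K_t$ is at most
\[
\zeta^{-K_t}\sum_{\xi\in\mathbb Z^N}\zeta^{\|\xi\|_1}=\zeta^{-K_t}\Big(\frac{1+\zeta}{1-\zeta}\Big)^N .
\]
Take $\zeta=1/(3Q_t)$, for which $\frac{1+\zeta}{1-\zeta}\le1+3\zeta\le\exp(1/Q_t)$. The logarithm of the count is then at most
\[
K_t\big(1+\log(3Q_t)\big)\le K_t\big(4+2\ell\log(\Gamma/\lambda)\big).
\]
Finally, $K_t=(d\Lambda)^\alpha\lambda^{\alpha\ell/2}\le(d\Lambda)^\alpha\lambda^\ell$. The sum over $\ell\ge0$ is at most the right side of \eqref{eq:M}.
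\end{proof}

The number $M$ involves none of $a$, $b$, $n$ and $T$. The rate $\Gamma$ may exceed one, so the number of influential units may grow exponentially as we look back in time. This growth enters $\log M$ only through $\log Q_t$, and the geometric decay of $K_t$ absorbs it. Once $K_t<1$, nothing at time $t$ or earlier is split.

\section{Classification Criterion and Robustness Conditions}\label{sec:main}

We now turn the error estimate into a statement about labels. Softmax preserves order, so the Voronoi criterion is linear in the terminal state. A class $j\neq k$ with $(W_c)_j=(W_c)_k$ can never overtake class $k$, and we assume that there is none.

\begin{definition}
For $j\ne k$, let
\[
G_j(h)=\frac{(W_ch+b_c)_k-(W_ch+b_c)_j}{\|(W_c)_k-(W_c)_j\|_*},
\]
and let $w_j$ be its gradient, so that $\|w_j\|_*=1$. The {\it margin} of $\tx$ is $g(\tx)=\min_{j\ne k}G_j(h(T;\tx))$. For $\delta\ge0$, put
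\[
r_\delta(x)=\min\Big\{\bar r,\ \inf\big\{\snorm{\tx-x}:\ g(\tx)\le\delta\big\}\Big\}.
\]
\end{definition}

We have $p(T;\tx)\in V_k$ if and only if $g(\tx)>0$. In that case $g(\tx)$ is the distance from the terminal state to the decision boundary. Hence $r_0(x)$ is the {\it exact robustness radius}, capped at $\bar r$. The next lemma relates the margin to the quantity
\[
\varepsilon_k=\min_{x\in\X,\,j\ne k}\operatorname{dist}\big(p(T;x),V_j\big)
\]
used in \cite{source}.

\begin{lemma}\label{lem:source}
Let $\eta=L\|W_c\|/2$. Then $\varepsilon_k/\eta\le g(x)/L$ for every $x\in\X$.
\end{lemma}

\begin{proof}
Choose $j$ attaining $g(x)$. Move $h(T;x)$ a distance $g(x)$ in a direction along which $G_j$ decreases at unit rate. At the resulting state $G_j=0$, and all other $G_l$ are nonnegative because they are $1$-Lipschitz. The belief at that state therefore lies in the closure of $V_j$. Softmax is $\frac12$-Lipschitz in every $\ell_\alpha$ norm \cite{nair}, so $\varepsilon_k\le\frac12\|W_c\|\,g(x)$.
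\end{proof}

\begin{remark}
In \cite{source}, $\eta$ has the factor $1/\sqrt m$ in place of $1/2$. For $m\le4$ this gives a radius no larger than our $\varepsilon_k/\eta$. For $m\ge5$ the resulting radius can be invalid. Take $\alpha=2$, the scalar map $F(h,u)=\lambda h+u$, the logits $(h,-h,-C,\dots,-C)$, and one nominal sequence $x(t)\equiv\xi>0$. For large $C$ we have $\varepsilon_1\ge(p_1-p_2)/\sqrt2$, so the stated radius is at least $\frac{\sqrt m}2(1-\lambda)(p_1-p_2)$. As $C,T\to\infty$, this tends to $\frac{\sqrt m}2(1-\lambda)\tanh\frac{\xi}{1-\lambda}$, which exceeds $\xi$ when $\xi$ is small. Yet every negative constant sequence has label $2$. We therefore compare with the corrected constant.
\end{remark}

Our certificate uses one convex program for each $j\ne k$ and each pattern $\nu$ of $w_j$:
\begin{equation}\label{eq:program}
\text{minimize }\rho\quad\text{subject to}\quad(\rho,\tx,y)\in\mathcal C_\nu(w_j),\quad G_j(y(T))\le0 .
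\end{equation}
Let $\hat r_\delta(x)$ be the least of $\bar r$ and the optimal values of the feasible programs.

\begin{theorem}\label{thm:main}
Let the model be stable and smooth, let $x\in\X$, and let $\delta>0$. The radius $\hat r_\delta(x)$ is determined by at most $(m-1)M$ convex programs, with $M$ as in \eqref{eq:M}, and it has the following properties.
\begin{enumerate}
\item[(i)] Every $\tx$ with $\snorm{\tx-x}<\hat r_\delta(x)$ has label $k$.
\item[(ii)] If $\hat r_\delta(x)<\bar r$, a minimizer of the best program gives a sequence $\tx$ with $\snorm{\tx-x}\le\hat r_\delta(x)$ and $g(\tx)\le\delta$.
\item[(iii)] $\hat r_\delta(x)\ge\min\{\bar r,\,g(x)/L\}\ge\min\{\bar r,\,\varepsilon_k/\eta\}$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:sandwich}
r_\delta(x)\le\hat r_\delta(x)\le r_0(x),
\end{equation}
and $\hat r_\delta(x)\to r_0(x)$ as $\delta\to0$.
\end{theorem}

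\begin{proof}
The number of programs follows from Theorem \ref{thm:cover}(iii). Suppose that $\tx\in\B$ has $G_j(h(T;\tx))\le0$ for some $j$. By Theorem \ref{thm:cover}(i), its exact candidate with $\rho=\snorm{\tx-x}$ is feasible for one of the programs. Hence $\hat r_\delta(x)\le\snorm{\tx-x}$, which proves (i).

Now let $(\rho,\tx,y)$ be feasible for \eqref{eq:program}. By Theorem \ref{thm:cover}(ii),
\[
g(\tx)\le G_j(h(T;\tx))\le G_j(y(T))+\delta\le\delta .
\]
Minimizers exist by compactness, so (ii) follows. Also, by the definition of a candidate,
\[
0\ge G_j(y(T))\ge G_j(h(T;x))-L\rho\ge g(x)-L\rho .
\]
Together with Lemma \ref{lem:source}, this proves (iii).

Parts (i) and (ii) give \eqref{eq:sandwich}. For $\rho<r_0(x)$, the continuous function $g$ has a positive minimum on the closed ball of radius $\rho$ about $x$. So $r_\delta(x)\ge\rho$ for all small $\delta$, which proves the limit.
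\end{proof}

Thus classification is fully accurate on the union of the certified balls over $x\in\X$. Below the cap $\bar r$, no method can enlarge one of these balls without admitting a sequence of margin at most $\delta$. If $d\Lambda<1$, only the zero pattern exists. One program per class then gives an error quadratic in $R$, as with curvature certificates. The other patterns reduce the error to any desired level without shrinking the ball.

The guarantee survives finite precision.

\begin{corollary}\label{cor:time}
Fix a rational $\alpha$, the constants $d,\lambda,\kappa,\beta,\bar r$, and upper bounds on $\|W\|$ and $\|U\|$. Suppose that the weights, $x$ and $\Hb$ are given by rational data, and that $\phi$ and $D\phi$ can be evaluated in time polynomial in the length of the argument and the number of bits requested. For $\delta\in(0,1]$, a number $r$ with $r_{3\delta}(x)\le r\le r_0(x)$ can be computed deterministically in time $2^{O(\delta^{-\alpha})}$ times a fixed polynomial in the input length.
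\end{corollary}

\begin{proof}
The sets $S_t$ are found from \eqref{eq:mu} with polynomially many bits of precision, and the patterns are then listed directly. Fix a rational $\rho\in(0,\bar r]$. The pairs $(\tx,y)$ that form candidates at this $\rho$ make up a convex body with a membership test and explicit inner and outer balls. For given $j$ and $\nu$, let $V$ be the largest violation among \eqref{eq:c1}, \eqref{eq:c2} and $G_j(y(T))\le0$. This function is convex and Lipschitz. The ellipsoid method minimizes it over the body to additive accuracy $\zeta/4$ in time polynomial in the input length and $\log(1/\zeta)$ \cite[Ch.~4]{gls}. So we either establish $\min V>0$ or find a candidate with $V\le\zeta$.

In the second case, repeat the proof of Theorem \ref{thm:cover}(ii) with the right sides of \eqref{eq:c1} and \eqref{eq:c2} increased by $\zeta\le1$. The bound for time $t$ grows by $O(\zeta\lambda^{T-t}(1+\theta_t))$. These terms sum to $O(\zeta)$, with a constant that depends only on the fixed parameters. Taking $\zeta$ to be a small multiple of $\delta$ gives $g(\tx)\le2\delta$.

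After all $j$ and $\nu$ are treated, we have either certified the closed ball of radius $\rho$ or found a point in it of margin at most $2\delta$. If $\bar r$ is certified, return it. Otherwise, bisect $[0,\bar r]$ until a certified level $\rho_-$ and a level $\rho_+$ with such a point differ by at most $\delta/L$. Shrink the perturbation of that point by the factor $\rho_-/\rho_+$. By \eqref{eq:lip}, its margin is then at most $3\delta$. Hence $r=\rho_-$ has the required property.
\end{proof}

We next show that this running time is the best possible. By {\it verification with tolerance $\delta$} we mean distinguishing $\min_\B g>\delta$ from $\min_\B g<0$. Corollary \ref{cor:time}, run with $\delta/3$, solves this problem: it returns $\bar r$ in the first case and a smaller number in the second.

We use the following form of the hardness of Max-Cut \cite{py,almss}. There are constants $\Delta\ge2$ and $\gamma>0$ such that, given an integer $c$ and a graph with $N$ vertices and degrees at most $\Delta$, it is NP-hard to distinguish
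\begin{equation}\label{eq:gap}
\mathrm{mc}\ge c\qquad\text{from}\qquad\mathrm{mc}\le c-\gamma N,
\end{equation}
where $\mathrm{mc}$ is the size of a maximum cut. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{dinur,mr} concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which some fixed fraction of the clauses must fail. The standard gadget and expander reductions from this problem to \eqref{eq:gap} have linear size. So Gap-ETH excludes time $2^{o(N)}$ for \eqref{eq:gap}.

\begin{theorem}\label{thm:lower}
Consider stable models with $m=2$, $d=\bar r=1$, $\lambda=\frac12$, $\kappa=2$, $W=0$ and $\|U\|\le2$. Let $\alpha\in[2,\infty]$ be rational or infinite.
\begin{enumerate}
\item[(i)] Let $\alpha<\infty$ and assume Gap-ETH. For smooth models with $\beta=1$, verification with tolerance $\delta$ cannot be done in time $2^{o(\delta^{-\alpha})}$ times a polynomial in the input length.
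\item[(ii)] Let $\alpha=\infty$. For smooth models with $\beta=1$, verification is NP-hard for some fixed $\delta>0$.
\item[(iii)] For ReLU units and any such $\alpha$, verification is NP-hard for some fixed $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha=\infty$, read $\alpha^*=1$ and $1/\alpha=0$. Let $B$ be an oriented vertex--edge incidence matrix of the graph, divided by $\Delta$. Its absolute row and column sums are at most one, so $\|B\|\le1$. Put $f(u)=N^{-1/\alpha^*}\sum_i\max\{(Bu)_i,0\}$. By duality,
\[
\max_{\|u\|\le1}f(u)=N^{-1/\alpha^*}\max_{\chi\in\{0,1\}^N}\|B^\top\chi\|_*
=\frac1\Delta\Big(\frac{\mathrm{mc}}N\Big)^{1/\alpha^*}.
\]
We may assume $\gamma N\le c\le\Delta N$. The derivative of $\xi^{1/\alpha^*}$ is at least $1/(2\Delta)$ on $(0,\Delta]$. So the two cases of \eqref{eq:gap} separate this maximum by at least $7\gamma_0$, where $\gamma_0=\gamma/(14\Delta^2)$. We can therefore compute a rational $C$ such that $A=CN^{-1/\alpha^*}\ge3\gamma_0$, with $\max f\ge A+3\gamma_0$ in the first case and $\max f\le A-3\gamma_0$ in the second.

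Take $x=0$ and $k=1$. Since $W=0$, only $u=\tx(T)$ affects the output. For (iii), use ReLU units with $U=B$, $b_0=0$, $q_1=C$ and $q_2=\sum_ih_i$. Then $g=A-f(u)$, so tolerance $\gamma_0$ decides \eqref{eq:gap}.

For (i) and (ii), use the fixed activation
\[
\sigma(z)=\int_0^z\min\{1,\max\{\xi,0\}\}\,d\xi,
\]
which is $1$-Lipschitz and has $\beta=1$. For $|z|\le1$ and $s>0$,
\[
0\le\sigma(z+s)-\sigma(z)-s\max\{z,0\}\le s^2/2 .
\]
Choose a rational $s$ with $\gamma_0\le sN^{1/\alpha}\le2\gamma_0$. Use two units per vertex, so that $U$ consists of two copies of $B$, and set
\[
q_1=sC,\qquad q_2=\sum_i\big[\sigma((Bu)_i+s)-\sigma((Bu)_i)\big].
\]
The difference of the two rows of $W_c$ has dual norm $(2N)^{1/\alpha^*}$. Hence, for $\|u\|\le1$,
\[
g=2^{-1/\alpha^*}s\,\big(A-f(u)-\mathrm{err}(u)\big),\qquad
0\le\mathrm{err}(u)\le\tfrac12sN^{1/\alpha}\le\gamma_0 .
\]
The nominal margin is positive. In the first case of \eqref{eq:gap} we have $\min_\B g<0$, and in the second $\min_\B g\ge s\gamma_0\ge\gamma_0^2N^{-1/\alpha}$. So a tolerance of order $N^{-1/\alpha}$ decides \eqref{eq:gap}. For $\alpha=\infty$ this tolerance is constant, which proves (ii). For $\alpha<\infty$ we have $\delta^{-\alpha}=\Theta(N)$, which proves (i).
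\end{proof}

The link between shallow networks, norm maximization and Max-Cut is known \cite{raghunathan,froese}, as is the transfer of hardness from ReLU to smooth units \cite{bournez}. Parts (ii) and (iii) are variants of such results in which all stability constants stay bounded. Part (i) shows that the power of $\delta$ in Corollary \ref{cor:time} is sharp over the class of Definition \ref{def:stable}.

\section{Case Study}\label{sec:case}

We work out the hypotheses for two standard architectures.

\subsection{Tanh Networks}

Let $\alpha=2$ and $F(h,u)=\tanh(Wh+Uu+b_0)$ with $\|W\|\le\lambda<1$. Definition \ref{def:stable} holds with $\Hb=\R^b$, $d=\beta=1$ and $\kappa=\|U\|$, and then $R\le\|U\|\bar r/(1-\lambda)$. If $U$ has full row rank, which is generic when $a\ge b$, the tolerance in the margin becomes a tolerance in the radius itself.

\begin{corollary}
Suppose that $\|U^\top\xi\|\ge\sigma_U\|\xi\|$ for all $\xi$, with $\sigma_U>0$. Let $\omega=\sigma_U/\cosh^2(\|\bar z(T)\|_\infty+R)$. Then
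\[
r_0(x)-\delta/\omega\le\hat r_\delta(x)\le r_0(x).
\]
\end{corollary}

\begin{proof}
On $\B$, the gradient of $G_j(h(T;\tx))$ with respect to $\tx(T)$ is $U^\top Dw_j$, where $D$ is diagonal with entries at least $\omega/\sigma_U$. Its norm is therefore at least $\omega$. Suppose that $\hat r_\delta(x)+\delta/\omega<r_0(x)$. Take $\tx$ from Theorem \ref{thm:main}(ii) and $j$ with $G_j(h(T;\tx))\le\delta$. Move $\tx(T)$ along the negative gradient flow at unit speed for time $\delta/\omega$. The sequence stays at distance less than $r_0(x)$ from $x$, while $G_j$ falls by at least $\delta$. This contradicts the definition of $r_0(x)$. The upper bound is \eqref{eq:sandwich}.
\end{proof}

The gain over global Lipschitz certificates is unbounded even for one unit. Take $F(h,u)=\tanh u$, the logits $(h,-h)$ and $x(t)\equiv\xi>0$, with $\bar r\ge\xi$. The margin divided by the best global Lipschitz constant is $\tanh\xi<1$. In contrast, $r_0(x)=\xi$, and \eqref{eq:sandwich} gives $\hat r_\delta(x)\ge\xi-\operatorname{artanh}\delta$ for $\delta<1$.

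\subsection{LSTM Networks}

An LSTM unit holds a memory $c_i$ and an output $s_i$. With $\operatorname{sig}$ the logistic function, they are updated by
\[
c_i^+=\operatorname{sig}(z_i^f)\,c_i+\operatorname{sig}(z_i^u)\tanh z_i^z,\qquad
s_i^+=\operatorname{sig}(z_i^o)\tanh c_i^+ .
\]
The vectors $z^f,z^u,z^z,z^o$ are affine in $s$ and the input, with recurrent matrices $W_f,W_u,W_z,W_o$. This has the form \eqref{eq:cell} with $d=5$, the fifth argument being $c_i$.

Let $\bar f<1$ bound the forget gates for $s\in[-1,1]^n$ and inputs from $\B$, and put $\bar c=1/(1-\bar f)$. The box $|c_i|\le\bar c$, $|s_i|\le1$ is invariant. Saturating the argument $c_i$ smoothly outside $[-\bar c,\bar c]$ changes no trajectory and makes the model smooth, with $\beta$ independent of $n$.

For two states in the box and a common input, the norms of the differences satisfy, entrywise,
\[
\begin{pmatrix}\|\Delta c^+\|\\ \|\Delta s^+\|\end{pmatrix}\le
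\begin{pmatrix}\bar f&\chi\\ \bar f&\chi+\|W_o\|/4\end{pmatrix}
\begin{pmatrix}\|\Delta c\|\\ \|\Delta s\|\end{pmatrix}
\]
for any positive $\chi\ge(\bar c\|W_f\|+\|W_u\|)/4+\|W_z\|$. Comparisons of this kind appear in \cite{terzi}. The matrix has spectral radius below one when
\[
\chi<(1-\bar f)\big(1-\|W_o\|/4\big).
\]
A positive matrix is diagonally similar to one whose induced $\ell_\alpha$ norm equals its spectral radius \cite{stoer}. So, under this condition, rescaling $s$ by a constant makes the model stable, with $\kappa$ controlled by the norms of the input matrices. Theorem \ref{thm:main} then applies with constants that do not involve the width.

The experiments of \cite{source} constrain the weights in the maximum norm instead. By Theorem \ref{thm:lower}(ii), stability and smoothness in that norm do not by themselves yield an approximation scheme, unless $\mathrm P=\mathrm{NP}$.

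\section{Conclusion}

For stable RNNs with smooth units, the sufficient condition of \cite{source} can be replaced by one that is exact up to any margin tolerance. The number of convex programs is independent of the width, the input dimension and the sequence length, and the dependence of the running time on the tolerance is optimal under Gap-ETH. The constant in \eqref{eq:M} is large when $\lambda$ is near one, so a practical verifier would need to prune the patterns. Our lower bound uses an activation whose second derivative jumps, and we leave open whether analytic activations such as tanh allow a smaller exponent.

\end{document}
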